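\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\hS}{\widehat S}
\newcommand{\ld}{\lambda^{\downarrow}}
\newcommand{\lu}{\lambda^{\uparrow}}

\begin{document}

\title[Maximal quantum $f$-divergences between unitary orbits]{An elementary proof of the extremal formulas for maximal quantum $f$-divergences between unitary orbits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\rho$ and $\sigma$ be $n\times n$ density matrices. Nguyen, Nguyen and Le showed that, for operator convex $f$, the maximal quantum $f$-divergence $\hS_f(\rho\|U^*\sigma U)$ is smallest when the unitary $U$ pairs the eigenvalues of the two states in the same order, and largest when it pairs them in opposite orders.

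We give a short proof. For $f(x)=\max\{x,t\}$ both bounds follow directly from Weyl's monotonicity principle, and linear interpolation at finitely many points gives the general case. The formulas therefore hold for every convex $f:(0,+\infty)\to\mathbb R$, with $\hS_f$ defined by the same trace expression. For faithful states and strictly convex $f$, which includes every non-affine operator convex $f$, the same argument reduces the description of all optimal unitaries to the elementary case $f(x)=x^2$.
\end{abstract}

\maketitle

\section{Introduction}

A quantum divergence measures how well two states can be told apart. Its value depends on the two spectra and on the relative position of the two eigenbases, so one may ask what the spectra alone determine. This paper concerns that question for a quantum version of the $f$-divergence
\[
S_f(p\|q)=\sum_i q_i\,f(p_i/q_i)
\]
of Csisz\'ar \cite{Cs} and Ali and Silvey \cite{AS}, where $f:(0,+\infty)\to\mathbb R$ is convex.

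For positive definite matrices $\rho$ and $\sigma$, put
\begin{equation}\label{eq:def}
\hS_f(\rho\|\sigma):=\Tr\big[\sigma^{1/2}f(\sigma^{-1/2}\rho\sigma^{-1/2})\sigma^{1/2}\big],
\end{equation}
and for positive semidefinite ones put
\begin{equation}\label{eq:limit}
\hS_f(\rho\|\sigma):=\lim_{\epsilon\downarrow0}\hS_f(\rho+\epsilon I\|\sigma+\epsilon I)\in(-\infty,+\infty].
\end{equation}
When $f$ is operator convex, this is the \emph{maximal quantum $f$-divergence} \cite{PR,Ma,HM}. We use \eqref{eq:def} and \eqref{eq:limit} for every convex $f$. The limit still exists (Remark~\ref{rem:limit}), although in this generality $\hS_f$ need not agree with the divergence that Matsumoto \cite{Ma} defines by optimizing over reverse tests.

The \emph{unitary orbit} of $\sigma$ consists of the matrices $U^*\sigma U$ with $U$ in the unitary group $\mathbb U_n$. Conjugating both arguments by one unitary leaves $\hS_f$ unchanged. Optimizing over the orbits of $\rho$ and $\sigma$ thus amounts to finding
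\begin{equation}\label{eq:problem}
\min_{U\in\mathbb U_n}\hS_f(\rho\|U^*\sigma U)
\qquad\text{and}\qquad
\max_{U\in\mathbb U_n}\hS_f(\rho\|U^*\sigma U).
\end{equation}

Problems of this kind were treated by Zhang and Fei \cite{ZF} for the fidelity and the relative entropy, by Yan, Yin and Li \cite{YYL} for the $\alpha$-fidelity, by Vu et al.\ \cite{Vu} for traces of Kubo--Ando means, and by Li and Yan \cite{LY} for the $f$-divergences of Hirche and Tomamichel \cite{HT}. (For \cite{Vu} and \cite{LY} we rely on the account in \cite{NNL2}.) The solution of \eqref{eq:problem} for operator convex $f$ is due to Nguyen, Nguyen and Le \cite{NNL1}. Their revised version \cite{NNL2} has a new proof and a more precise description of the optimizers, and it is the closest earlier work. That proof splits $f$ into a quadratic term and resolvent kernels by the integral representation of operator convex functions. It computes the gradient of each kernel, solves a quadratic matrix equation to show that stationary pairs commute, applies a rearrangement inequality for submodular functions, and integrates. As noted in \cite{NNL2}, the extremal values can also be related to \cite{Vu} through parallel sums, again by way of the integral representation.

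Our aim is a simpler proof. We leave the class of operator convex functions and work with
\[
h_t(x):=\max\{x,t\},\qquad t>0.
\]
For $f=h_t$, the matrix under the trace in \eqref{eq:def} is a sum $A+B$ with
\[
0\le A\le\rho\le A+B,\qquad 0\le B\le t\sigma\le A+B,\qquad
\operatorname{rank}A+\operatorname{rank}B=n.
\]
Comparing eigenvalues in these inequalities gives the minimum and the maximum together. On a finite set, every convex function is an affine function plus a nonnegative combination of the $h_t$, and the general case follows. The extremal values thus require no integral representation, differentiation, majorization theorem or rearrangement inequality. One derivative, of a linear functional along the orbit, is used to list all the optimizers for faithful states and strictly convex $f$.

The ingredients are classical. Testing an inequality on the functions $h_t$ goes back to Hardy, Littlewood and P\'olya \cite{HLP}. Since $h_t(x)=t+(x-t)_+$, it is also the idea behind the hockey-stick decompositions in \cite{HT,HMT}; hockey-stick divergences of perspective type appear in \cite[Appendices G and H]{HMT}. Splitting $\rho$ and $\sigma$ along the spectral projections of $\sigma^{-1/2}\rho\sigma^{-1/2}$ is Matsumoto's minimal reverse test \cite{Ma}, which was used in \cite{LBR} to carry classical inequalities over to quantum states. What we add is the two-sided estimate of Claim~\ref{cl:hinge} and its use in solving \eqref{eq:problem}.

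Section~\ref{sec:prelim} contains the notation and three standard lemmas, with their proofs. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:conclusion} compares them with the hockey-stick setting.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $\mathbb P_n^+$ for the set of positive definite complex $n\times n$ matrices, and $A\le B$ when $B-A$ is positive semidefinite. A \emph{state} is a positive semidefinite matrix of trace one, and it is \emph{faithful} if it lies in $\mathbb P_n^+$. The eigenvalues of a Hermitian matrix $A$ are $\ld_1(A)\ge\dots\ge\ld_n(A)$. The diagonal matrices listing them in decreasing and in increasing order are $\ld(A)$ and $\lu(A)$.

A function $f:(0,+\infty)\to\mathbb R$ is \emph{operator convex} if
\[
f((1-\theta)Y+\theta Z)\le(1-\theta)f(Y)+\theta f(Z)
\]
for all $\theta\in[0,1]$ and all positive definite $Y,Z$ of equal size.

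\subsection{Weyl's monotonicity principle}

\begin{lemma}[see {\cite[Chapter III]{Bh}}]\label{lem:weyl}
If $A\le B$ are Hermitian, then $\ld_i(A)\le\ld_i(B)$ for all $i$. In particular, if $0\le A\le B$ and $A$ has rank $m$, then $\Tr A\le\sum_{i=1}^m\ld_i(B)$.
\end{lemma}

\begin{proof}
The span of the first $i$ eigenvectors of $A$ and the span of the last $n-i+1$ eigenvectors of $B$ share a unit vector $v$. Then $\ld_i(A)\le v^*Av\le v^*Bv\le\ld_i(B)$. For the second assertion, sum over $i\le m$.
\end{proof}

\subsection{Convex functions}

\begin{lemma}\label{lem:interp}
Let $E\subset(0,+\infty)$ be finite and nonempty. For every $f:(0,+\infty)\to\mathbb R$ there are real numbers $a$, $b$ and $c_t(f)$, $t\in E$, such that
\[
f(x)=a+bx+\sum_{t\in E}c_t(f)\,h_t(x)\qquad\text{for all }x\in E.
\]
They can be chosen so that all $c_t(f)\ge0$ if $f$ is convex, and all $c_t(f)>0$ if $f$ is strictly convex.
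\end{lemma}

\begin{proof}
List $E$ as $t_1<\dots<t_N$ and add two points $t_0\in(0,t_1)$ and $t_{N+1}>t_N$. Let $b_j$ be the slope of the chord of $f$ over $[t_j,t_{j+1}]$. Take $b=b_0$ and $c_{t_j}(f)=b_j-b_{j-1}$, and choose $a$ so that the two sides agree at $t_0$. The right side has slope $b_j$ on $[t_j,t_{j+1}]$, so they agree at every $t_j$. The slopes $b_j$ are nondecreasing if $f$ is convex, and strictly increasing if $f$ is strictly convex.
\end{proof}

The next lemma serves only to show that our description of the optimizers covers the one in \cite{NNL2}.

\begin{lemma}\label{lem:strict}
An operator convex function $f:(0,+\infty)\to\mathbb R$ is affine or strictly convex.
\end{lemma}

\begin{proof}
If $f$ is not strictly convex, subtract an affine function so that $f=0$ on an open interval $J$. Then $f\ge0$ by convexity. Suppose that $f(y)>0$ for some $y$. Take $a\in J$ and a non-diagonal $Z\in\mathbb P_2^+$ with spectrum in $J$, and put $X=(1-\theta)\operatorname{diag}(y,a)+\theta Z$ with $0<\theta<1$. Then $0\le f(X)\le(1-\theta)\operatorname{diag}(f(y),0)$, so $f(X)=\operatorname{diag}(c,0)$, and $c>0$ for small $\theta$ by continuity. As $X$ commutes with $f(X)$, it is diagonal, a contradiction.
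\end{proof}

\section{Main results}\label{sec:main}

Let $\rho$ and $\sigma$ have eigenvalues $r_1\ge\dots\ge r_n$ and $s_1\ge\dots\ge s_n$, respectively. Let $V^\downarrow$, $W^\downarrow$, $W^\uparrow$ be any unitaries with
\begin{equation}\label{eq:VW}
V^{\downarrow*}\rho V^\downarrow=\ld(\rho),\qquad
W^{\downarrow*}\sigma W^\downarrow=\ld(\sigma),\qquad
W^{\uparrow*}\sigma W^\uparrow=\lu(\sigma).
\end{equation}
On diagonal matrices $\hS_f$ is the classical divergence, so
\begin{align}
\hS_f(\ld(\rho)\|\ld(\sigma))&=\sum_{i=1}^n s_i\,f(r_i/s_i),\label{eq:same}\\
\hS_f(\ld(\rho)\|\lu(\sigma))&=\sum_{i=1}^n s_{n+1-i}\,f(r_i/s_{n+1-i}).\label{eq:opp}
\end{align}
In accordance with \eqref{eq:limit}, a term $sf(r/s)$ means $sf(0^+)$ if $r=0<s$, means $r\lim_{x\to\infty}f(x)/x$ if $s=0<r$, and is $0$ if $r=s=0$.

\begin{theorem}\label{thm:min}
Let $f:(0,+\infty)\to\mathbb R$ be convex and let $\rho,\sigma$ be states. Then
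\[
\min_{U\in\mathbb U_n}\hS_f(\rho\|U^*\sigma U)=\hS_f(\ld(\rho)\|\ld(\sigma)),
\]
and every product $W^\downarrow V^{\downarrow*}$ of unitaries as in \eqref{eq:VW} is a minimizer. If $\rho,\sigma$ are faithful and $f$ is strictly convex, every minimizer is such a product.
\end{theorem}

\begin{theorem}\label{thm:max}
Let $f:(0,+\infty)\to\mathbb R$ be convex and let $\rho,\sigma$ be states. Then
\[
\max_{U\in\mathbb U_n}\hS_f(\rho\|U^*\sigma U)=\hS_f(\ld(\rho)\|\lu(\sigma)),
\]
and every product $W^\uparrow V^{\downarrow*}$ of unitaries as in \eqref{eq:VW} is a maximizer. If $\rho,\sigma$ are faithful and $f$ is strictly convex, every maximizer is such a product.
\end{theorem}

Let $\mathcal C_\rho$ and $\mathcal C_\sigma$ be the groups of unitaries commuting with $\rho$ and with $\sigma$. Each unitary in \eqref{eq:VW} is unique up to a left factor from the corresponding group. For one fixed choice, the two families of products are therefore $\mathcal C_\sigma W^\downarrow V^{\downarrow*}\mathcal C_\rho$ and $\mathcal C_\sigma W^\uparrow V^{\downarrow*}\mathcal C_\rho$. In view of Lemma~\ref{lem:strict}, the theorems contain Theorems 3.1 and 3.2 of \cite{NNL1}, in the precise form given to them in \cite{NNL2}.

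\begin{corollary}\label{cor:range}
For convex $f$ and faithful states $\rho,\sigma$,
\[
\big\{\hS_f(\rho\|U^*\sigma U):U\in\mathbb U_n\big\}
=\big[\hS_f(\ld(\rho)\|\ld(\sigma)),\ \hS_f(\ld(\rho)\|\lu(\sigma))\big].
\]
\end{corollary}

\begin{proof}
Since $f$ is continuous, so is $U\mapsto\hS_f(\rho\|U^*\sigma U)$. The group $\mathbb U_n$ is connected, so the image is an interval, and the theorems give its endpoints.
\end{proof}

Remark~\ref{rem:limit} shows that one faithful state is enough for the corollary. As pointed out in \cite{NNL2}, the corollary and the description of all optimizers do need some hypotheses. For affine $f$, every unitary is optimal. For $f(x)=x^2$ and pure states with $n\ge2$, the divergence is $1$ if $U^*\sigma U=\rho$ and $+\infty$ otherwise. The range then has two points, and there are maximizers for which the states do not commute.

\section{Proof of main results}\label{sec:proofs}

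In the three claims below, $\rho,\sigma\in\mathbb P_n^+$ have arbitrary traces, $r_i$ and $s_i$ are their decreasingly ordered eigenvalues, and $X:=\sigma^{-1/2}\rho\sigma^{-1/2}$.

\begin{claim}\label{cl:hinge}
For every $t>0$,
\[
\sum_{i=1}^n\max\{r_i,ts_i\}\ \le\ \hS_{h_t}(\rho\|\sigma)\ \le\ \sum_{i=1}^n\max\{r_i,ts_{n+1-i}\}.
\]
\end{claim}

\begin{proof}
Let $P$ be the spectral projection of $X$ for $(t,+\infty)$, and let $m$ be its rank. Then $h_t(X)=XP+t(I-P)$, so $\hS_{h_t}(\rho\|\sigma)=\Tr(A+B)$, where
\[
A:=\sigma^{1/2}XP\sigma^{1/2}\qquad\text{and}\qquad B:=t\,\sigma^{1/2}(I-P)\sigma^{1/2}
\]
have ranks $m$ and $n-m$. In an eigenbasis of $X$ we see that $0\le XP\le X\le h_t(X)$ and $0\le t(I-P)\le tI\le h_t(X)$. Multiplying on both sides by $\sigma^{1/2}$ gives
\begin{equation}\label{eq:chain}
0\le A\le\rho\le A+B,\qquad 0\le B\le t\sigma\le A+B.
\end{equation}
Now apply Lemma~\ref{lem:weyl}. The right-hand inequalities give $\ld_i(A+B)\ge\max\{r_i,ts_i\}$, and summing over $i$ proves the lower bound. The other inequalities give
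\[
\Tr A+\Tr B\le(r_1+\dots+r_m)+(ts_{n-m}+\dots+ts_1).
\]
The $i$th of the $n$ terms on the right is $r_i$ or $ts_{n+1-i}$, which proves the upper bound.
\end{proof}

\begin{claim}\label{cl:convex}
For every convex $f$,
\begin{equation}\label{eq:bounds}
\hS_f(\ld(\rho)\|\ld(\sigma))\le\hS_f(\rho\|\sigma)\le\hS_f(\ld(\rho)\|\lu(\sigma)).
\end{equation}
If one of these inequalities is an equality for some strictly convex $f$, then it is an equality for every function $f$.
\end{claim}

\begin{proof}
Fix one of the two inequalities. For any $f:(0,+\infty)\to\mathbb R$, let $\Delta(f)$ be its right side minus its left side. Then $\Delta$ is linear in $f$. It depends only on the values of $f$ on a finite set $E$, made up of the eigenvalues of $X$ and the ratios $r_i/s_j$. It vanishes on affine functions, because for $f(x)=a+bx$ all three members of \eqref{eq:bounds} equal $a\Tr\sigma+b\Tr\rho$. By Lemma~\ref{lem:interp},
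\[
\Delta(f)=\sum_{t\in E}c_t(f)\,\Delta(h_t).
\]
In view of \eqref{eq:same} and \eqref{eq:opp}, Claim~\ref{cl:hinge} says that $\Delta(h_t)\ge0$. Hence $\Delta(f)\ge0$ for convex $f$. If $\Delta(f)=0$ for a strictly convex $f$, then $\Delta(h_t)=0$ for all $t\in E$, and so $\Delta$ vanishes identically.
\end{proof}

These two claims suffice for the extremal values. To find all optimizers we use the function $x^2$, for which \eqref{eq:def} equals $\Tr(\rho^2\sigma^{-1})$. The following is the known equality case of a classical trace inequality (cf.\ \cite{Th} and \cite[Lemmas 4.1 and 4.2]{NNL2}), with its usual proof.

\begin{claim}\label{cl:square}
If $\tau$ minimizes (resp.\ maximizes) $\Tr(\rho^2\tau^{-1})$ on the unitary orbit of $\sigma$, then some $V\in\mathbb U_n$ satisfies $V^*\rho V=\ld(\rho)$ and $V^*\tau V=\ld(\sigma)$ (resp.\ $V^*\tau V=\lu(\sigma)$).
\end{claim}

\begin{proof}
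The matrix $K:=\rho^2\tau^{-1}-\tau^{-1}\rho^2$ is skew-Hermitian, so
\[
0=\frac{d}{d\theta}\Big|_{\theta=0}\Tr\big(\rho^2e^{-\theta K}\tau^{-1}e^{\theta K}\big)=\Tr K^2=-\Tr K^*K.
\]
Thus $K=0$, and $\rho$ and $\tau$ have a common orthonormal eigenbasis, with eigenvalues $r_i$ and $d_i$, say. Exchanging $d_i$ and $d_j$ changes the trace by $(r_i^2-r_j^2)(d_i-d_j)/(d_id_j)$. Hence $r_i>r_j$ implies $d_i\ge d_j$ at a minimum, and $d_i\le d_j$ at a maximum. Reordering the basis within each eigenspace of $\rho$ gives $V$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorems \ref{thm:min} and \ref{thm:max}}]
Let $\rho,\sigma$ be states and $U\in\mathbb U_n$. Apply \eqref{eq:bounds} to $\rho+\epsilon I$ and $U^*\sigma U+\epsilon I$, whose eigenvalues are $r_i+\epsilon$ and $s_i+\epsilon$, and let $\epsilon\downarrow0$. This gives
\[
\hS_f(\ld(\rho)\|\ld(\sigma))\le\hS_f(\rho\|U^*\sigma U)\le\hS_f(\ld(\rho)\|\lu(\sigma)).
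\]
For $U=W^\downarrow V^{\downarrow*}$, conjugation by $V^\downarrow$ turns the pair $(\rho,U^*\sigma U)$ into $(\ld(\rho),\ld(\sigma))$, so the lower bound is attained. In the same way, $U=W^\uparrow V^{\downarrow*}$ attains the upper bound.

Now let $\rho,\sigma$ be faithful, let $f$ be strictly convex, and let $U$ be a minimizer (resp.\ maximizer). By Claim~\ref{cl:convex}, applied to $\rho$ and $\tau:=U^*\sigma U$, the unitary $U$ is also a minimizer (resp.\ maximizer) for the function $x^2$. Take $V$ from Claim~\ref{cl:square} and put $W:=UV$. Then $U=WV^*$, where $V^*\rho V=\ld(\rho)$ and $W^*\sigma W=\ld(\sigma)$ (resp.\ $\lu(\sigma)$).
\end{proof}

\begin{remark}\label{rem:limit}
For operator convex $f$, the existence of the limit \eqref{eq:limit} is standard \cite{HM} and is presupposed in \eqref{eq:problem}. Here is a proof for all convex $f$, by the substitution of Pusz and Woronowicz \cite{PW}.

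The function $g(u):=(1-u)f(u/(1-u))$ is convex on $(0,1)$, so it extends to a continuous map $[0,1]\to(-\infty,+\infty]$. For $\rho,\sigma\in\mathbb P_n^+$ put $Y=\sigma^{-1}\rho$, $T=\rho+\sigma$ and $Z=T^{-1/2}\rho T^{-1/2}$. We have $f(x)=(1+x)g(x/(1+x))$, $\sigma(I+Y)=T$ and $(I+Y)^{-1}Y=T^{-1}\rho$. Since the functional calculus of diagonalizable matrices respects similarity,
\begin{equation}\label{eq:PW}
\hS_f(\rho\|\sigma)=\Tr[\sigma f(Y)]=\Tr[Tg(T^{-1}\rho)]=\Tr[Tg(Z)].
\end{equation}

Now let $\rho,\sigma$ be positive semidefinite. Their common kernel contributes a fixed multiple of $\epsilon f(1)$ in \eqref{eq:limit}, so we may assume that $T=\rho+\sigma$ is invertible. The matrices $T_\epsilon,Z_\epsilon$ of the regularized pair then converge to $T,Z$. If $g$ is finite on the spectrum of $Z$, then \eqref{eq:PW} converges to $\Tr[Tg(Z)]$. Otherwise $g(Z_\epsilon)$ is uniformly bounded below and has an eigenvalue tending to $+\infty$. As $T_\epsilon$ has a positive definite limit, \eqref{eq:PW} then tends to $+\infty$.

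If at least one of $\rho,\sigma$ is faithful, $T$ is invertible along the whole orbit. Moreover, $Z$ has the eigenvalue $0$ exactly when $\rho$ is singular, and the eigenvalue $1$ exactly when $\sigma$ is singular. So $U\mapsto\hS_f(\rho\|U^*\sigma U)$ is either finite and continuous or identically $+\infty$. Corollary~\ref{cor:range} therefore extends to this case, with the interval possibly equal to $\{+\infty\}$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For convex, twice differentiable $f$ with $f(1)=0$, the divergence of Hirche and Tomamichel \cite{HT} is
\[
D_f(\rho\|\sigma)=\int_1^\infty\Big(f''(t)E_t(\rho\|\sigma)+t^{-3}f''(1/t)E_t(\sigma\|\rho)\Big)\,dt,
\]
where $E_t(\rho\|\sigma)=\Tr(\rho-t\sigma)_+$ is the trace of the positive part of $\rho-t\sigma$. Its optimization between unitary orbits, studied by Li and Yan \cite{LY}, is also governed by \eqref{eq:chain}.

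Indeed, $t\sigma+(\rho-t\sigma)_+$ dominates both $\rho$ and $t\sigma$, while $A+B-t\sigma$ dominates both $\rho-t\sigma$ and $0$. For faithful states, Lemma~\ref{lem:weyl} and Claim~\ref{cl:hinge} thus give
\[
\sum_{i=1}^n(r_i-ts_i)_+\le E_t(\rho\|\sigma)\le\hS_{h_t}(\rho\|\sigma)-t\le\sum_{i=1}^n(r_i-ts_{n+1-i})_+.
\]
The two spectral bounds on $E_t$ extend to all states by continuity, and they also hold with the roles of the states exchanged. The weights in $D_f$ are nonnegative, so $W^\downarrow V^{\downarrow*}$ minimizes $D_f(\rho\|U^*\sigma U)$ and $W^\uparrow V^{\downarrow*}$ maximizes it.

Although $\hS_f$ and $D_f$ differ in general on noncommuting states, their extremal values between unitary orbits thus follow from the same two facts: the scalar convexity of $f$ and the monotonicity of eigenvalues.

\end{document}
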